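# Smooth Saddle Problems in Hilbert Spaces without Approximate Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ and $D$ be nonempty bounded closed convex subsets of Hilbert spaces. We show that every min-max problem on $C\times D$ whose objective has a Lipschitz gradient admits approximate stationary points of arbitrary accuracy if and only if $C$ or $D$ is compact. On products of balls our counterexample is $C^\infty$ and quadratic in the maximizing variable, whereas a function affine in that variable, such as a Lagrangian, always has such points. As a consequence, when both spaces are infinite dimensional, $\|x\|^2-\|y\|^2$ can be changed inside the unit ball, with bounded derivatives of all orders there, so that its gradient is bounded away from zero. The same compactness condition decides whether smooth approximately convex-concave functions have quasisaddle points with a controlled tolerance.

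**Key Words:** Approximate optimization, quasisaddle point, $\varepsilon$-convexity, Ekeland variational principle, strongly indefinite functional.

**AMS subject classification:** 49J35, 90C47, 58E05.

## 1 Saddle Problems: Basic Motivation

A smooth function which is bounded below need not have a minimum, but by the Ekeland variational principle it has points where the optimality condition almost holds. No convexity or compactness is needed. It is natural to ask for the same principle for the problem
$$\min_{x\in C}\ \max_{y\in D}\ L(x,y). \tag{SP}$$
For instance, $L(x,y)=(x-y)^2$ has no saddle point on $[0,1]^2$, yet the first order conditions of both players hold on the diagonal. In finite dimensions Brouwer's theorem provides such a point for every smooth $L$ on compact convex sets.

For Lagrangians there are results in infinite dimensions as well. For smooth equality constrained programs, the multiplier rule of Loridan (1982), sharpened in Dutta (2005, Theorem 3.2), yields points where both partial gradients of the Lagrangian are small. Dutta also obtains quasisaddle points of the Lagrangian of a convex program (his Theorem 4.1). For minimization, he shows that relaxing convexity to $\sqrt\varepsilon$-convexity in a sufficient condition only turns the tolerance $\varepsilon$ into $4\varepsilon$ (his Proposition 3.2). In this article we determine how far these conclusions extend from Lagrangians to general smooth functions $L$ on Hilbert spaces.

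Throughout, $X$ and $Y$ are nonzero real Hilbert spaces, and products carry the Hilbert norm. The sets $C\subseteq X$ and $D\subseteq Y$ are nonempty, bounded, closed and convex. Compactness refers to the norm topology. A function is of class $C^{1,1}$ if its gradient is Lipschitz on bounded sets. A map is of class $C_b^\infty$ if it is $C^\infty$ and it and each of its derivatives are bounded on bounded sets. We write $H=\ell^2$, with orthonormal basis $e_0,e_1,\dots$ and closed unit ball $B$, and we put
$$\Delta=\Big\{u\in H: u_n\ge0 \text{ for all } n,\ \sum_n u_n\le 1\Big\}\subseteq B .$$

Section 2 contains the solution concepts and some tools. In Section 3 we construct the main example and show that approximate stationary points exist for all $C^{1,1}$ functions exactly when $C$ or $D$ is compact. We also give an unconstrained version of the example. In Section 4 we show that, when neither set is compact, no constant can play the role of the factor $4$ in (SP).

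Approximate solutions of convex-concave problems were studied by McLinden (1982). Without convexity, the saddle point theorem of Rabinowitz (1986) requires one space to be finite dimensional. The extensions by Benci and Rabinowitz (1979) and Kryszewski and Szulkin (1998) replace this by compactness or weak continuity assumptions on the gradient. On the negative side, exact critical points can be removed by approximation (Azagra and Cepedello Boiso (2004)). This works even at a minimum, where approximate critical points must survive. Lin and Sternfeld (1985) constructed Lipschitz maps without approximate fixed points on every noncompact closed convex set. Such maps give variational inequalities without approximate solutions, but their operators need not come from a function $L$, and this is the difficulty to be overcome here. To do so we borrow a device from the finite dimensional complexity bounds of Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026); see Remark 3.1. We know of no earlier example with the properties in Theorem 3.1 or Theorem 3.3.

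## 2 Basic Definitions and Results

The first notion is due to Loridan (1982) in the case of a Lagrangian.

**Definition 2.1.** A point $(x_0,y_0)\in C\times D$ is an *$\varepsilon$-quasisaddle point* of $L$ if for all $(x,y)\in C\times D$
$$L(x_0,y)-\sqrt\varepsilon\,\|y-y_0\|\le L(x_0,y_0)\le L(x,y_0)+\sqrt\varepsilon\,\|x-x_0\| .$$

For differentiable $L$ and $z=(x,y)$ we put $T_L(z)=(\nabla_xL(z),-\nabla_yL(z))$.

**Definition 2.2.** Let $Z\subseteq X\times Y$ be a product of two convex sets. A point $z\in Z$ is *$\eta$-stationary* for $L$ on $Z$ if
$$\langle T_L(z),z'-z\rangle\ge-\eta\|z'-z\|,\quad\forall z'\in Z .$$
We denote by $\sigma(L,Z)$ the infimum of those $\eta\ge 0$ for which such a point exists. The *gap* of $L$ on $Z$ at $z$ is $\sup_{z'\in Z}\langle T_L(z),z-z'\rangle$.

Thus approximate stationary points of arbitrary accuracy exist exactly when $\sigma(L,Z)=0$. At an $\eta$-stationary point the gap is at most $\eta\operatorname{diam}Z$.

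The next notions come from Jofré et al. (1996).

**Definition 2.3.** A function $f$ on a convex set is *$\delta$-convex* if for all $x,x'$ in the set and all $t\in(0,1)$
$$f((1-t)x+tx')\le(1-t)f(x)+tf(x')+\delta t(1-t)\|x-x'\|.$$
We call $L$ *$\delta$-convex-concave* if all the functions $L(\cdot,y)$ and $-L(x,\cdot)$ are $\delta$-convex. A map $T$ is *$\delta$-monotone* on $Z$ if $\langle T(z)-T(z'),z-z'\rangle\ge-\delta\|z-z'\|$ for all $z,z'\in Z$.

We use the saddle point theorem of Rabinowitz (1986, Theorem 4.6) in the following form.

**Theorem 2.1 (Rabinowitz).** *Let $Y$ be finite dimensional and let $\Phi$ be $C^1$ on $X\times Y$. If $\max_{\|y\|=R}\Phi(0,y)<\inf_x\Phi(x,0)$ for some $R>0$, then $\inf\|\nabla\Phi\|=0$.*

The usual statement assumes the Palais–Smale condition and gives a critical point. It implies the above, since that condition holds vacuously when $\inf\|\nabla\Phi\|>0$.

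**Lemma 2.1.** *Let $L$ be of class $C^{1,1}$. The following hold on $C\times D$.*

*i) An $\varepsilon$-quasisaddle point is $\sqrt{2\varepsilon}$-stationary.*

*ii) If $L$ is $\delta$-convex-concave, an $\eta$-stationary point is a $(\delta+\eta)^2$-quasisaddle point.*

*iii) If $T_L$ is $\delta$-monotone, then $L$ is $\delta$-convex-concave.*

**Proof.** For i), differentiate the two inequalities of Definition 2.1 along segments and add the results.

Part ii) is the argument of Dutta (2005, Proposition 3.2). Letting $t\downarrow0$ in Definition 2.3 gives
$$\langle\nabla_xL(x_0,y_0),x-x_0\rangle\le L(x,y_0)-L(x_0,y_0)+\delta\|x-x_0\|.$$
At an $\eta$-stationary point the left side is at least $-\eta\|x-x_0\|$.

For iii), let $\varphi(t)=L((1-t)x+tx',y)$. By the mean value theorem there are $t_1<t<t_2$ with
$$\varphi(t)-(1-t)\varphi(0)-t\varphi(1)=t(1-t)\big(\varphi'(t_1)-\varphi'(t_2)\big)\le\delta t(1-t)\|x-x'\|.$$
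In ii) and iii) the variable $y$ is treated in the same way. □

The next lemma uses the Moreau–Yosida regularization of a saddle function (see Attouch and Wets (1983)).

**Lemma 2.2.** *Let $L$ be of class $C^{1,1}$ and let $Z_0=C_0\times D_0$ be a product of nonempty bounded closed convex sets. There is a function $\Phi$ on $X\times Y$ with Lipschitz gradient such that:*

*i) $\sigma(\Phi,Z)\ge\sigma(L,Z_0)$ for every product of convex sets $Z\supseteq Z_0$;*

*ii) if $T_L$ is $\delta$-monotone on $Z_0$, then $T_\Phi$ is $2\delta$-monotone on $X\times Y$;*

*iii) $\Phi(a,b)-\Lambda\big(\operatorname{dist}(a,C_0)^2-\operatorname{dist}(b,D_0)^2\big)$ is bounded for some $\Lambda>0$.*

**Proof.** Let $\Lambda>0$ be a Lipschitz constant of $T_L$ on $Z_0$. For $p=(a,b)$ the function
$$K_p(x,y)=L(x,y)+\Lambda\|x-a\|^2-\Lambda\|y-b\|^2$$
is convex-concave on $Z_0$. Its saddle points are the fixed points of $z\mapsto\operatorname{proj}_{Z_0}(p-T_L(z)/2\Lambda)$, which is a contraction with constant $1/2$. Hence there is a unique saddle point $Jp$, and $J$ is $2$-Lipschitz. Put $\Phi(p)=K_p(Jp)=\min_{C_0}\max_{D_0}K_p$. Then iii) holds, with the bound $\sup_{Z_0}|L|$.

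Let $p'=(a',b)$, $Jp=(x,y)$ and $Jp'=(x',y')$. The saddle inequalities give
$$K_{p'}(x',y)-K_p(x',y)\le\Phi(p')-\Phi(p)\le K_{p'}(x,y')-K_p(x,y').$$
Both outer terms equal $2\Lambda\langle a-x,a'-a\rangle+O(\|a'-a\|^2)$. Arguing likewise in $b$, we find that $\Phi$ is differentiable and that $T_\Phi(p)=2\Lambda(p-Jp)$, which is Lipschitz. The fixed point equation now reads
$$\langle T_L(Jp)-T_\Phi(p),z-Jp\rangle\ge0,\quad\forall z\in Z_0. \tag{2.1}$$

Suppose $p$ is $\eta$-stationary for $\Phi$ on $Z$. Testing with $Jp\in Z$ gives $\|T_\Phi(p)\|\le\eta$. By (2.1), $Jp$ is then $\eta$-stationary for $L$ on $Z_0$. This proves i).

For ii), take any $p,p'$ and let $v=T_\Phi(p)-T_\Phi(p')$. Adding two instances of (2.1) gives $\langle v,Jp-Jp'\rangle\ge-\delta\|Jp-Jp'\|$. Since $p-p'=Jp-Jp'+v/2\Lambda$, we get $\langle v,p-p'\rangle\ge-2\delta\|p-p'\|$. □

This allows us to move an example from $\Delta\times\Delta$ to any pair of noncompact sets.

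**Lemma 2.3.** *Suppose neither $C$ nor $D$ is compact. There is $b\ge1$, depending only on $C$ and $D$, with the following property. Let $Z_1\subseteq\Delta\times\Delta$ be a product of nonempty closed convex sets and let $L$ be of class $C^{1,1}$ on $H\times H$. Then there is a function $\Phi$ on $X\times Y$ with Lipschitz gradient such that*
$$\sigma(\Phi,C\times D)\ge\sigma(L,Z_1)/b.$$
*Moreover, $T_\Phi$ is $2b\delta$-monotone on $X\times Y$ if $T_L$ is $\delta$-monotone on $Z_1$.*

**Proof.** The set $C$ contains a sequence $x_n$ converging weakly to some $\bar x\in C$, with $\|x_n-\bar x\|\ge\rho>0$. Passing to a subsequence, we may assume that the sum of $|\langle x_m-\bar x,x_n-\bar x\rangle|$ over all pairs $m\ne n$ is at most $\rho^2/2$. Then $U_1e_n=x_n-\bar x$ defines an isomorphic embedding $U_1:H\to X$ with $\bar x+U_1\Delta\subseteq C$.

Define $\bar y$ and $U_2$ similarly from $D$. Put $U=U_1\times U_2$ and $\bar z=(\bar x,\bar y)$, and choose $b$ with $\|z\|/b\le\|Uz\|\le b\|z\|$ for all $z$.

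Using a bounded left inverse of $U$, define a $C^{1,1}$ function $\tilde L$ on $X\times Y$ with $\tilde L(\bar z+Uz)=L(z)$. Then
$$\langle T_{\tilde L}(\bar z+Uz),U\xi\rangle=\langle T_L(z),\xi\rangle,\quad\forall z,\xi.$$
So on $Z_0=\bar z+UZ_1\subseteq C\times D$ we have $\sigma(\tilde L,Z_0)\ge\sigma(L,Z_1)/b$, and $\delta$-monotonicity becomes $b\delta$-monotonicity. Now apply Lemma 2.2 to $\tilde L$ and $Z_0$. □

## 3 Optimality Conditions

The Lagrangian of a program with finitely many constraints has two special features: it is concave in the multiplier, and the multiplier is finite dimensional. We first record, by standard arguments, that either feature suffices.

**Proposition 3.1.** *Let $L$ be of class $C^{1,1}$. Then $\sigma(L,C\times D)=0$ in each of the following cases:*

*i) $L(x,\cdot)$ is concave on $D$ for every $x\in C$;*

*ii) $C$ or $D$ is compact.*

**Proof.** Let $\Lambda>0$ be a Lipschitz constant of $T_L$ on $Z=C\times D$, and let $\eta>0$.

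i) The function $\varphi=\max_{y\in D}L(\cdot,y)$ is Lipschitz on $C$. Ekeland's principle gives $x_0\in C$ with $\varphi(x_0)\le\varphi(x)+\eta\|x-x_0\|$ for all $x\in C$. The function
$$L(x,y)+\Lambda\|x-x_0\|^2+\eta\|x-x_0\|$$
is continuous and convex-concave on a product of weakly compact convex sets. By the minimax theorem it has a saddle point. Its maximum over $y$ is minimized only at $x_0$, so this saddle point has the form $(x_0,y_0)$. Its first order conditions show that it is $\eta$-stationary for $L$.

ii) Exchanging the players if necessary, assume that $D$ is compact. Let $D_0$ be the convex hull of a finite $\eta$-net in $D$, and let $V\ne\{0\}$ be a finite dimensional subspace containing $D_0$. Apply Lemma 2.2 in $X\times V$ to $C\times D_0$. By part iii) of that lemma, $\Phi$ satisfies the hypothesis of Theorem 2.1. By part i), $\sigma(L,C\times D_0)=0$.

Let $z$ be $\eta$-stationary on $C\times D_0$. Its gap on $Z$ is at most $\gamma=\eta(\operatorname{diam}Z+\sup_Z\|T_L\|)$. The point $\bar z=\operatorname{proj}_Z(z-T_L(z))$ satisfies
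$$\langle T_L(z)+\bar z-z,z'-\bar z\rangle\ge0,\quad\forall z'\in Z.$$
Taking $z'=z$ gives $\|\bar z-z\|^2\le\gamma$. The same inequality then shows that $\bar z$ is $(1+\Lambda)\sqrt\gamma$-stationary on $Z$. Let $\eta\to0$. □

We now construct a function without approximate stationary points. Fix a $C^\infty$ function $\alpha:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$, and $1$ on $[1,\infty)$. Put $c=1/64$.

The first ingredient is a smooth variant of the idea of Lin and Sternfeld (1985) of shifting along an infinite broken line. We need its values to have very few nonzero coordinates.

**Lemma 3.1.** *There is a map $G:H\to\Delta$ of class $C_b^\infty$ such that:*

*i) $\|G(u)-u\|\ge c$ for all $u\in H$;*

*ii) each $G(u)$ is supported in a set of the form $\{0,k,k+1\}$, and each $u$ has a neighbourhood on which all but at most four coordinates of $G$ vanish.*

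**Proof.** Let $P=\bigcup_{n\ge0}[e_n,e_{n+1}]$ and $d(u)=\operatorname{dist}(u,P)$. Parametrize $P$ by $p(t)=e_0$ for $t\le0$ and
$$p(t)=e_n+\alpha(t-n)(e_{n+1}-e_n),\quad n\le t\le n+1 .$$

Let $U_n$ be the open $1/8$-neighbourhood of the edge $[e_n,e_{n+1}]$, and let $U=\bigcup_nU_n$. For $u\in U_n$ we have
$$\max\{u_n,u_{n+1}\}>3/8,\qquad |u_k|<1/8\quad(k\ne n,n+1). \tag{3.1}$$
Put $\psi(t)=\alpha(4t-1/2)$ and define $\nu(u)=\sum_kk\psi(u_k)/\sum_k\psi(u_k)$ on $U$. On $U_n$,
$$\nu(u)=n+\frac{\psi(u_{n+1})}{\psi(u_n)+\psi(u_{n+1})}\in[n,n+1],$$
and the denominator is at least $1$. So each derivative of $\nu$ of positive order is bounded on $U$.

Let $q$ run through the points, vertices included, which divide the edges of $P$ into $256$ equal parts. For $r\in\{1/64,1/32\}$ consider the function
$$1-\prod_q\alpha\big(\|u-q\|^2/r^2-2\big).$$
It equals $1$ where $d\le r$ and $0$ where $d\ge2r$. Nonadjacent edges are at distance at least $1$. Hence, on any ball of radius $1/8$, the factors which are not identically $1$ come from at most two edges. The function is therefore $C^\infty$ with bounded derivatives. Call it $\chi_1$ for $r=1/64$ and $\chi_2$ for $r=1/32$.

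Define $G=e_0$ outside $U$, and
$$G(u)=\chi_2(u)\,p\big(\nu(u)+4\chi_1(u)-2\big)+(1-\chi_2(u))e_0,\quad u\in U .$$
Since $\chi_2=0$ where $d\ge1/16$, this map is of class $C_b^\infty$. Property ii) follows from the form of $p$ and the continuity of its argument. For i) there are three cases.

If $d(u)\le1/64$, take $n$ with $u\in U_n$. Then $G(u)=p(\nu(u)+2)$ vanishes in the coordinates $n$ and $n+1$. By (3.1), $\|G(u)-u\|>3/8$.

If $d(u)>1/64$ and $G(u)\in P$, then $\|G(u)-u\|\ge d(u)>c$.

If $G(u)\notin P$, then $0<\chi_2(u)<1$. Hence $\chi_1(u)=0$ and $u\in U_n$ for some $n$. We have $n\ge2$, since otherwise $p(\nu(u)-2)=e_0$. So $G(u)$ is supported in $\{0,n-2,n-1\}$, and (3.1) again gives $\|G(u)-u\|>3/8$. □

The second ingredient is a periodic family of saddle problems whose derivative in the parameter is positive at every approximate solution.

**Lemma 3.2.** *There are $\eta_0>0$ and a function $W(\theta,x,y)$ of class $C_b^\infty$ on $\mathbb R\times H\times H$, which is $1$-periodic in $\theta$ and a polynomial of degree at most two in $y$, with the following property. Let $K$ be convex with $\Delta\subseteq K\subseteq B$. If the gap of $W(\theta,\cdot,\cdot)$ on $K\times K$ at $(x,y)\in K\times K$ is at most $\eta_0$, then*
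$$\partial_\theta W(\theta,x,y)\ge1 .$$

**Proof.** Let $F(x)=x-G(x)$, so that $c\le\|F\|\le2$ on $B$. Put
$$A=2+2\sup_B\|F'\|,\qquad r_0=c^2/12,\qquad m=16A/r_0^2.$$
Write $h=\langle F(x),x-y\rangle$ and $r=\|x-y\|$. On $B\times B$ we have $r\le2$ and $|h|\le2r$. For $s\in[0,1]$ and $\mu\in\mathbb R$ let
$$V_{s,\mu}(x,y)=sh+\mu r^2 .$$
Its gradients are
$$\nabla_xV=sF(x)+sF'(x)^*(x-y)+2\mu(x-y),\qquad-\nabla_yV=sF(x)+2\mu(x-y).$$

Suppose that the gap of $V_{s,\mu}$ at $(x,y)$ is at most $\eta$, where $\eta\le\min\{c^2/2,A^2/m\}$. Testing with $(y,y)$ and with $(x,x)$ gives
$$sh+s\langle F'(x)(x-y),x-y\rangle+2\mu r^2\le\eta,\qquad-sh-2\mu r^2\le\eta.$$
Therefore
$$2|\mu|r^2\le\eta+sAr. \tag{3.2}$$
If $s=1$, testing with $(x,G(x))$ gives $\|F(x)\|^2+(2\mu-1)h-2\mu r^2\le\eta$. For $0\le\mu\le1$ this implies $c^2\le\eta+6r$. Thus
$$r\ge r_0\quad\text{if } s=1\text{ and }0\le\mu\le1. \tag{3.3}$$

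Let $(s(\theta),\mu(\theta))$ be the smooth $1$-periodic path which runs along the five segments joining successively
$$(1,-m),\quad(1,m),\quad(0,m),\quad(0,0),\quad(0,-m),\quad(1,-m).$$
The segments are numbered $j=0,\dots,4$, and segment $j$ is parametrized by $\alpha(5\theta-j)$ for $j/5\le\theta\le(j+1)/5$. All derivatives of the path vanish at the listed points. Along the path,
$$\partial_\theta V=s'h+\mu'r^2 .$$
Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $[0,1]$ with integral $1/2$. We define a function $\omega(\theta)$ segment by segment, and compare it with $\partial_\theta V$ at points where the gap is at most $\eta$.

*The segment with $s=1$.* Put $\omega=r_0^2\beta(\mu)\mu'$. Here $s'=0$ and $\mu'\ge0$, so (3.3) gives $\partial_\theta V\ge\omega$. The integral of $\omega$ over this segment is $r_0^2/2$.

*The two segments with $|\mu|=m$.* Put $\omega=-2A|s'|/m$. By (3.2), $2mr^2\le A^2/m+Ar$, so $r\le A/m$. Hence $\partial_\theta V=s'h\ge\omega$. The integral of $\omega$ over these two segments is $-4A/m=-r_0^2/4$.

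*The two segments with $s=0$.* Put $\omega=0$. Here $|\partial_\theta V|=|\mu'|r^2$, and $\mu$ vanishes only at $\theta=3/5$, where $\mu'=0$. On a fixed neighbourhood of $3/5$ we thus have $|\mu'|r^2\le4|\mu'|\le r_0^2/8$. On the rest of these segments $|\mu|$ is bounded away from zero, and (3.2) gives $r^2\le\eta/(2|\mu|)$. So $|\partial_\theta V|\le r_0^2/8$ there too, once $\eta$ is small enough.

Fix such an $\eta$ and call it $\eta_0$; it does not depend on $K$. The function $\omega$ is smooth and periodic, with mean $r_0^2/4$. We have shown that $\partial_\theta V\ge\omega-r_0^2/8$ wherever the gap of $V$ is at most $\eta_0$. Define
$$W(\theta,x,y)=\frac8{r_0^2}\Big(V_{s(\theta),\mu(\theta)}(x,y)+\int_0^\theta\big(r_0^2/4-\omega(t)\big)\,dt\Big).$$
This function is periodic in $\theta$, and its gap is at least that of $V$. Where its gap is at most $\eta_0$, we obtain $\partial_\theta W\ge(8/r_0^2)(r_0^2/4-r_0^2/8)=1$. □

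For large $N$ the term $N^{-1}W(-Nu_n,x,y)$ is uniformly small on the feasible set. Nevertheless, when $(x,y)$ is nearly stationary, it makes the minimizing player want to increase $u_n$. We use such terms to drive $u$ towards $G(u)$.

**Theorem 3.1.** *There are $\eta_1>0$ and a function $L_0$ of class $C_b^\infty$ on $H^4\times H^3$, which is a polynomial of degree at most two in the maximizing variable, with the following property. For every convex $K$ with $\Delta\subseteq K\subseteq B$, the gap of $L_0$ on $K^4\times K^3$ exceeds $\eta_1$ at every point. In particular,*
$$\sigma(L_0,K^4\times K^3)\ge\eta_1/6 .$$

**Proof.** Write the minimizing variable as $(u,x^0,x^1,x^2)$ and the maximizing variable as $(y^0,y^1,y^2)$. Let $i(0)=0$, let $i(n)=1$ for odd $n$, and let $i(n)=2$ for even $n\ge2$.

Let $\Omega$ bound $|W|$ and $|\partial_\theta W|$ on $\mathbb R\times B\times B$. Put
$$\tau=\frac{c^2}{24(1+\Omega)},\qquad a_n(u)=G_n(u)\,\alpha\Big(\frac{G_n(u)-u_n}{\tau}\Big),$$
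where $G_n$ is the $n$-th coordinate of $G$. Let $A_1>0$ bound $\|\nabla a_n\|$ on $B$ for all $n$, and put
$$N=24\,\Omega A_1/c^2,\qquad\eta_1=\min\{\tau\eta_0/N,\ c^2/4\}.$$
Define
$$L_0=\frac12\|u\|^2+\frac1N\sum_{n\ge0}a_n(u)\,W\big(-Nu_n,\,x^{i(n)},\,y^{i(n)}\big). \tag{3.4}$$
Locally the sum has at most four nonzero terms. Their derivatives are bounded on bounded sets, uniformly in $n$. So $L_0$ is of class $C_b^\infty$, and it has degree at most two in $(y^0,y^1,y^2)$.

Suppose the gap at some point of $K^4\times K^3$ is at most $\eta_1$. At this point put
$$v=G(u)-u,\qquad I=\{n:G_n(u)>0\},\qquad w_n=\partial_\theta W\big(-Nu_n,x^{i(n)},y^{i(n)}\big).$$
Then $c\le\|v\|\le2$. By Lemma 3.1, $I$ has at most three elements and $i$ is injective on $I$. For $n\notin I$ we have $a_n(u)=0$, and also $\nabla a_n(u)=0$ because $a_n\ge0$. Thus only the terms of the sum with $n\in I$ contribute to the gradient.

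For $n\in I$, the gradient of $L_0$ in $(x^{i(n)},y^{i(n)})$ is therefore $a_n(u)/N$ times the gradient of $W(-Nu_n,\cdot,\cdot)$. If $a_n(u)\ge\tau$, varying only these two variables shows that the gap of the latter function is at most $N\eta_1/\tau\le\eta_0$. Lemma 3.2 gives
$$w_n\ge1\quad\text{whenever } a_n(u)\ge\tau. \tag{3.5}$$

Now differentiate (3.4) in $u$ along $v$. Since $\langle u,v\rangle=\langle G(u),v\rangle-\|v\|^2$, we obtain
$$\langle\nabla_uL_0,v\rangle\le-\|v\|^2+\sum_{n\in I}(G_n-a_nw_n)v_n+\frac{6\,\Omega A_1}{N}. \tag{3.6}$$
Consider a term of the sum.

- If $v_n\le0$, then $a_n=0$ and the term is nonpositive.
- If $v_n\ge\tau$ and $G_n\ge\tau$, then $a_n=G_n$ and the term is nonpositive by (3.5).
- Otherwise $v_n>0$ and $\min\{v_n,G_n\}<\tau$. The term is then at most $(1+\Omega)G_nv_n\le2\tau(1+\Omega)=c^2/12$.

Hence (3.6) gives $\langle\nabla_uL_0,v\rangle\le-c^2+c^2/4+c^2/4=-c^2/2$. Since $G(u)\in K$, we may test the gap by replacing $u$ with $G(u)$. The gap is then at least $c^2/2>\eta_1$, a contradiction.

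The last assertion holds because $\operatorname{diam}K^7\le2\sqrt7<6$. □

**Remark 3.1.** Functions of the type $V_{s,\mu}$ are used by Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026), who exploit the dependence of $\|x-y\|$ on $s$ at stationary points to simulate logical gates. Their problems are finite dimensional, so stationary points exist, and they prove that these are hard to find. The steps added here are the closed loop of Lemma 3.2 and its use in (3.4). The fast oscillation in (3.4) is in the spirit of convex integration (Gromov (1986)). By Proposition 3.1 i), the degree two in Theorem 3.1 cannot be lowered.

**Theorem 3.2.** *Let $C$ and $D$ be nonempty bounded closed convex subsets of Hilbert spaces. Then $\sigma(L,C\times D)=0$ for every $L$ of class $C^{1,1}$ if and only if $C$ or $D$ is compact. If neither is compact, there is a counterexample whose gradient is Lipschitz on the whole space.*

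**Proof.** Sufficiency is Proposition 3.1 ii). Suppose that neither set is compact. Identify each of $H^4$ and $H^3$ with $H$ by relabelling coordinates. Then $Z_1=\frac14(\Delta^4\times\Delta^3)$ lies in $\Delta\times\Delta$. By Theorem 3.1 with $K=\Delta$, the function $L(z)=L_0(4z)/4$ has $\sigma(L,Z_1)>0$. Now apply Lemma 2.3. □

The last result of this section shows that the constraints are not the cause of the failure.

**Theorem 3.3.** *Let $X$ and $Y$ be infinite dimensional Hilbert spaces. There is a function $\Phi$ of class $C_b^\infty$ on $X\times Y$ such that*
$$\Phi(x,y)=\|x\|^2-\|y\|^2\quad\text{whenever }\|x\|^2+\|y\|^2\ge1,\qquad\text{and}\qquad\inf_{X\times Y}\|\nabla\Phi\|>0 .$$

**Proof.** Put $Q(x,y)=\|x\|^2-\|y\|^2$. We first work on $H^4\times H^3$ and write $z=(z^1,\dots,z^7)$. The function $L_1(z)=(1-\alpha(\|z\|^2-8))L_0(z)$ equals $L_0$ near $B^7$ and has bounded support. Let $\Lambda$ bound both $\|\nabla L_1\|$ and the Lipschitz constant of $\nabla L_1$.

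Choose $\eta\in(0,1]$ with $6(1+3\Lambda)\eta\le\eta_1$, and then $M$ with $2M\alpha(\eta)>\Lambda+1$. With $q(t)=\int_0^t\alpha(s-1)\,ds$, define
$$\Psi(z)=L_1(z)+M\sum_{j=1}^4q(\|z^j\|^2)-M\sum_{j=5}^7q(\|z^j\|^2).$$
Then $T_\Psi(z)=T_{L_1}(z)+\xi$, where $\xi^j=2M\alpha(\|z^j\|^2-1)z^j$.

Suppose $\|\nabla\Psi(z)\|\le\eta$. Then $\|\xi\|\le\Lambda+1$, and the choice of $M$ forces $\|z^j\|\le1+\eta$ for all $j$. The projection $\hat z$ of $z$ on $B^7$ thus satisfies $\|z-\hat z\|\le3\eta$. Consequently
$$\|T_{L_0}(\hat z)+\xi\|\le(1+3\Lambda)\eta.$$
Moreover, $\xi$ is an outer normal to $B^7$ at $\hat z$. So the gap of $L_0$ on $B^7$ at $\hat z$ is at most $6(1+3\Lambda)\eta\le\eta_1$. This contradicts Theorem 3.1, and hence $\|\nabla\Psi\|>\eta$ everywhere.

The function $E=\Psi-MQ$ and each of its derivatives are bounded, because $q(t)-t$ is constant for $t\ge2$. Regard $H^4$ and $H^3$ as subspaces of $X$ and $Y$, and let $\pi$ be the orthogonal projection on their product. For $R\ge1$ put
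$$\Psi_R(z)=MQ(z)+\big(1-\alpha(\|z\|^2/R^2-1)\big)E(\pi z),\quad z\in X\times Y .$$
For $\|z\|\le R$ we have $\pi\nabla\Psi_R(z)=\nabla\Psi(\pi z)$, so $\|\nabla\Psi_R(z)\|>\eta$. The gradient of the second term of $\Psi_R$ is bounded independently of $R$, while $\|\nabla Q(z)\|=2\|z\|$. So for large $R$ we also have $\|\nabla\Psi_R(z)\|>\eta$ when $\|z\|\ge R$. Finally, $\Psi_R=MQ$ for $\|z\|\ge2R$. The function $\Phi(z)=\Psi_R(2Rz)/(4MR^2)$ has the required properties. □

**Remark 3.2.** The function $\Phi$ has the geometry required in Theorem 2.1, has a Lipschitz gradient, and satisfies the Palais–Smale condition vacuously. Yet it has no critical point. So finite dimensionality in the saddle point theorem cannot be replaced by bounds on derivatives.

For $X=Y$ and $\rho>0$, consider also
$$L(x,\lambda)=\rho^2\,\Phi\Big(\frac{x+\lambda}{2\rho},\frac{x-\lambda}{2\rho}\Big).$$
Outside the ball of radius $\sqrt2\rho$ this equals $\langle\lambda,x\rangle$, the Lagrangian for the zero objective and the constraint $x=0$. The two gradients differ uniformly by $O(\rho)$. Thus an arbitrarily $C^1$-small perturbation can leave a Lagrangian with infinite dimensional multiplier without any sequence along which its gradient tends to zero.

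## 4 Approximate Saddle Points

We now ask whether approximate convexity restores the existence of quasisaddle points. Multiplying $L_0$ by a small constant does not answer this, since it reduces the convexity defect and $\sigma$ in the same proportion. We separate the two quantities by adding copies of $L_0$ at different scales.

Let $Z_*=\Delta^4\times\Delta^3$ and $\ell_j=2^{-j-2}$. Let $\Lambda_0>0$ be a Lipschitz constant of $T_{L_0}$ on $Z_*$. For $k\ge1$ put
$$Z^{(k)}=\prod_{j=1}^k\ell_jZ_*,\qquad L^{(k)}(z^1,\dots,z^k)=\sum_{j=1}^k\ell_jL_0(z^j/\ell_j).$$
Each player controls his own variables in all the blocks. Since $4\sum_{j\ge1}\ell_j=1$, relabelling coordinates makes $Z^{(k)}$ a product of two closed convex subsets of $\Delta$.

**Lemma 4.1.** *The map $T_{L^{(k)}}$ is $24\Lambda_0$-monotone on $Z^{(k)}$, and*
$$\sigma(L^{(k)},Z^{(k)})\ge\eta_1\sqrt k/6.$$

**Proof.** Write $T=T_{L^{(k)}}$. Its $j$-th block is $T_{L_0}(z^j/\ell_j)$. Let $z,\tilde z\in Z^{(k)}$ and $d=\|z-\tilde z\|$. Since $\|z^j-\tilde z^j\|\le\min\{d,6\ell_j\}$, we have
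$$\langle T(z)-T(\tilde z),z-\tilde z\rangle\ge-\Lambda_0\sum_j\min\{d^2/\ell_j,\ 36\ell_j\}\ge-24\Lambda_0d .$$
For the last step, the terms with $\ell_j\le d/6$ and those with $\ell_j>d/6$ are each dominated by a geometric series with sum at most $12d$.

Let $z$ be $\eta$-stationary. By Theorem 3.1, in each block there is a unit vector $\xi^j$, pointing from $z^j$ to another point of $\ell_jZ_*$, with
$$\langle T_{L_0}(z^j/\ell_j),\xi^j\rangle\le-\eta_1/6.$$
Put $\xi=(\xi^1,\dots,\xi^k)$. Then $\|\xi\|=\sqrt k$, and $z+t\xi\in Z^{(k)}$ for small $t>0$. Hence $k\eta_1/6\le\eta\sqrt k$. □

**Theorem 4.1.** *Let $C$ and $D$ be nonempty bounded closed convex subsets of Hilbert spaces, and let $0<\varepsilon<\varepsilon'$. The following are equivalent:*

*i) $C$ or $D$ is compact;*

*ii) every function of class $C^{1,1}$ which is $\sqrt\varepsilon$-convex-concave on $C\times D$ has an $\varepsilon'$-quasisaddle point in $C\times D$.*

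**Proof.** Assume i). By Proposition 3.1 there is a $(\sqrt{\varepsilon'}-\sqrt\varepsilon)$-stationary point. By Lemma 2.1 ii) it is an $\varepsilon'$-quasisaddle point.

Now suppose that neither set is compact. Apply Lemma 2.3 to $L^{(k)}$ and $Z^{(k)}$, and multiply the resulting function by $\sqrt\varepsilon/(48b\Lambda_0)$. By Lemma 4.1 we obtain a function $L$ with Lipschitz gradient such that $T_L$ is $\sqrt\varepsilon$-monotone and
$$\sigma(L,C\times D)\ge\frac{\eta_1\sqrt{k\varepsilon}}{288\,b^2\Lambda_0}.$$
By Lemma 2.1 iii), $L$ is $\sqrt\varepsilon$-convex-concave. The constants $b$, $\eta_1$ and $\Lambda_0$ do not depend on $k$, so for large $k$ the right side exceeds $\sqrt{2\varepsilon'}$. By Lemma 2.1 i), $L$ then has no $\varepsilon'$-quasisaddle point. □

The counterexample in Theorem 4.1 depends on $\varepsilon'$. This is unavoidable for smooth functions, since for a Lipschitz function every point is a quasisaddle point with some tolerance. If only uniform continuity is required, one function serves for all tolerances.

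**Theorem 4.2.** *There are nonempty bounded closed convex sets $C,D\subseteq H$ such that, for every $\varepsilon>0$, some uniformly continuous $\sqrt\varepsilon$-convex-concave function on $C\times D$ has no $\varepsilon'$-quasisaddle point for any $\varepsilon'\ge0$.*

**Proof.** After relabelling coordinates, write $\prod_{j\ge1}\ell_jZ_*=C\times D\subseteq\Delta\times\Delta$. On this set the functions $L^{(k)}$, applied to the first $k$ blocks, converge uniformly to
$$L^{(\infty)}(z)=\sum_{j\ge1}\ell_jL_0(z^j/\ell_j).$$
Each $L^{(k)}$ is Lipschitz there, and it is $24\Lambda_0$-convex-concave by Lemmas 4.1 and 2.1. So $L^{(\infty)}$ is uniformly continuous and $24\Lambda_0$-convex-concave.

Suppose that $z$ is an $\varepsilon'$-quasisaddle point of $L^{(\infty)}$. Varying only the first $k$ blocks shows that $(z^1,\dots,z^k)$ is an $\varepsilon'$-quasisaddle point of $L^{(k)}$. Hence $\eta_1\sqrt k/6\le\sqrt{2\varepsilon'}$ for every $k$, which is impossible. The function $\sqrt\varepsilon\,L^{(\infty)}/(24\Lambda_0)$ has the required properties. □

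**Remark 4.1.** These examples do not contradict the saddle point results of Dutta (2005), which concern Lagrangians with finitely many multipliers. They mark the limit of an extension to general saddle functions. For smooth functions on bounded closed convex sets in Hilbert spaces, the price of $\sqrt\varepsilon$-convexity-concavity is any factor greater than $1$ in the tolerance when one set is compact. Otherwise no finite factor suffices. We make no claim about the corresponding characterization in other Banach spaces.
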